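# Distributed LQG Control with Few or No Estimator Resets: The Cost of a Shared Unstable Controller Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents control a linear Gaussian plant. They receive its raw measurements over a slightly imperfect bus, do not see each other's inputs, and may pool their information in resets at an average rate $r$. We determine how closely any strategy, linear or not, can approach the centralized LQG cost. The plant is assumed controllable and observable. Its LQG controller is assumed to have spectral radius $\rho>1$, no poles on the unit circle, and no unstable mode that is used by only one agent. If each agent reads the bus with independent noise of small size $\sigma$, the optimal excess cost is, up to logarithmic factors, $\min\{\sigma^{2/3},\sigma^2r^{-2}\}$ for event-triggered resets and $\min\{\sigma^{2/3},\sigma^2\rho^{2/r}\}$ for time-triggered resets. If instead packets are lost with small probability $p$, and two agents each use all unstable modes, the optimal excess cost has exact order $p\log(1/p)$ for $r\le p/2$. The reset-free rates are attained by a protocol that restores agreement through the plant.

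## I. Introduction

A convenient way to distribute a controller is to run a copy of it at every actuator and to broadcast the measurements. Identical copies reproduce the centralized design. Noise and packet loss, however, make the copies drift apart.

The event-based architecture of Trimpe [2], [3] counters this drift with periodic estimator resets. Muehlebach and Trimpe [1] showed that both the resets and the exchange of inputs can be dropped if certain linear matrix inequalities (LMIs) are feasible. These LMIs force the controller to be stable. They therefore exclude the optimal controller whenever it is unstable, and for some plants they exclude every choice of gains. In the infeasible case, [1] returns to periodic resets. Independent random packet losses are treated there by simulation.

This leaves open how many resets are really needed, and how much performance is lost without them. We answer both questions over all causal strategies, in the regime of small bus imperfections. We consider controllable and observable plants whose LQG controller has no poles on the unit circle and has spectral radius $\rho>1$, with each unstable mode visible in the inputs of at least two agents.

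1. With reading noise of size $\sigma$ and no resets, the optimal excess over the centralized cost is $\sigma^{2/3}$ up to logarithmic factors. For a stable controller it is $O(\sigma^2)$.
2. Resets at rate $r$ change this to $\min\{\sigma^{2/3},\sigma^2r^{-2}\}$ if they are event-triggered, and to $\min\{\sigma^{2/3},\sigma^2\rho^{2/r}\}$ if they are time-triggered, again up to logarithmic factors (Thm. VI.4). Event triggering thus allows exponentially longer intervals between resets.
3. With loss probability $p$ and reset rate at most $p/2$, the optimal excess cost is $\Theta(p\log(1/p))$ (Thm. VI.5). Here two agents must each see all unstable modes.
4. An explicit event-based protocol without resets, acknowledgments, or input exchange is mean-square stable for small $p$ (Cor. V.3). Of the conditions on the controller, it needs only the absence of poles on the unit circle.

As in [1], the bus carries raw measurements. The lower bounds depend on this restriction.

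*Related Work:* Zhao et al. [4] avoid the exchange of inputs by continually exchanging state estimates. Duplicated unstable poles are a known obstacle to structured realizations [5], and some plants admit no stable linear time-invariant stabilizing controller [6]. These results concern stability under linear control.

The information pattern considered here is nonclassical in the sense of Witsenhausen [7]. Quantization and signaling through the plant are established tools for such problems [8]–[10]. The closest bounds over all strategies that we know are those of Park and Sahai [9], who approximate the total cost of a scalar two-controller problem within a constant factor. Such an approximation does not resolve an excess cost that tends to zero. Continuity of team costs in the information structure is studied in [11]. Optimal controllers under packet loss are derived in [12] for a pattern with common information, which the agents considered here lack between resets. The comparison of event and time triggering goes back to [13].

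Our lower bound for reading noise uses a chain of nearly indistinguishable situations, an idea from the theory of common knowledge [14], [15]. The new difficulty is that the plant is itself a channel through which the agents can tell these situations apart. The recovery mode of our protocol is related to zooming out in quantized control [16].

*Outline:* Secs. II–IV give the model, the problem, and the closed-loop equations. Sec. V constructs the protocol, and Sec. VI proves the matching lower bounds. An example follows in Sec. VII and concluding remarks in Sec. VIII.

## II. Architecture

### A. Networked Control System

Consider $N\ge2$ agents and the plant

$$x(k+1)=Ax(k)+\sum_{i=1}^NB_iu_i(k)+v(k),\qquad y(k)=Cx(k)+w(k),\tag{1}$$

with $x(k)\in\mathbb R^n$, $B=[B_1\cdots B_N]$, and all $B_i\neq0$. The pair $(A,B)$ is controllable and $(A,C)$ is observable. The noises $v,w$ are independent, white, zero-mean, and Gaussian with positive definite covariances. For weights $Q_x,Q_u>0$, the cost is

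$$J=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\big[x(k)^{\mathsf T}Q_xx(k)+u(k)^{\mathsf T}Q_uu(k)\big].$$

Let $F$ be the optimal state-feedback gain and $L$ the steady-state Kalman gain. The initial state is independent of the noises and zero-mean Gaussian with the steady-state prediction covariance. The Kalman filter with access to the true inputs and outputs is

$$\nu(k)=y(k)-Cz(k),\quad \hat x(k)=z(k)+L\nu(k),\quad z(k+1)=A\hat x(k)+Bu(k),\tag{2}$$

with $z(0)=0$. It serves only for the analysis. The centralized optimum $J^*$ is attained by $u=F\hat x$.

### B. Communication and Resets

Two models of the bus are considered. In both, the imperfections are independent of $x(0),v,w$.

*1) Noisy bus:* Agent $i$ reads $y^i(k)=y(k)+\sigma\eta_i(k)$, where the $\eta_i(k)$ are independent standard Gaussian vectors.

*2) Lossy bus:* The output is split into blocks $y_1,\dots,y_N$, some possibly empty, and agent $j$ measures $y_j$. Each other agent misses $y_j(k)$ with probability $p$, independently over links and times. Only the receiver notices a loss.

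After the data of time $k$ have arrived, any agent may request a *reset*. In a reset, all agents instantly learn everything that any of them knows. The inputs $u_i(k)$ are chosen afterwards. A reset can thus emulate any additional message, including the resets of [1], [2].

A *strategy* consists of measurable maps from each agent's information to its requests and inputs. The maps are defined for all arguments and may use a shared random seed. The *reset rate* is

$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\Pr(\text{reset at }k).$$

A strategy is *time-triggered* if its reset times are deterministic.

## III. Problem Formulation

For $r\in[0,1]$, let $\mathcal E_{\rm ev}(\sigma,r)$ be the infimum of $J-J^*$ over all strategies for the noisy bus with reset rate at most $r$. Let $\mathcal E_{\rm tt}(\sigma,r)$ be the infimum over the time-triggered ones. Let $\mathcal E_{\rm loss}(p,r)$ be the infimum over all strategies for the lossy bus with reset rate at most $r$. The aim is to determine these quantities for small $\sigma$ and $p$.

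The state matrix of the LQG controller is

$$A_c:=(I-LC)(A+BF),$$

and $\rho$ denotes its spectral radius. Let $F_i$ be agent $i$'s rows of $F$, and $F_{-i}$ the remaining rows. The following assumptions are used where stated.

- **(A1)** $A_c$ has no eigenvalue on the unit circle.
- **(A2)** $\rho>1$, and $(A_c,F_{-i})$ is detectable for every $i$.
- **(A3)** $(A_c,F_i)$ is detectable for at least two agents $i$.

Assumption (A2) says that every unstable eigenvector of $A_c$ affects the inputs of at least two agents. For $N=2$ it implies (A3).

We write $a\lesssim b$ if $a\le cb$ for a constant $c>0$ that depends only on the data of Sec. II-A, and $a\asymp b$ if also $b\lesssim a$. The meaning of "sufficiently small" depends on the same data. The Euclidean norm and its induced norm are denoted by $|\cdot|$.

## IV. Closed-loop Dynamics

Define the input deviation $\xi:=u-F\hat x$ and $G:=(I-LC)B$. For every strategy, (2) can be written in two ways:

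$$\hat x(k+1)=(A+BF)\hat x(k)+B\xi(k)+L\nu(k+1),\tag{3}$$

$$\hat x(k+1)=A_c\hat x(k)+G\xi(k)+Ly(k+1).\tag{4}$$

The innovations $\nu(k)$ do not depend on the strategy. They are independent and $\mathcal N(0,\Sigma)$ distributed, with $\Sigma>0$.

A *record* up to time $k$ consists of the seed, the outputs, and the data received from the bus up to $k$. It determines the resets, the inputs, $\hat x$, and $\xi$ up to $k$. Given the record,

$$y(k+1)\sim\mathcal N\big(C(A+BF)\hat x(k)+CB\xi(k),\,\Sigma\big).\tag{5}$$

**Lemma IV.1.** *Every strategy satisfies*

$$J-J^*\asymp D:=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E|\xi(k)|^2.$$

*Proof.* See App. A. ∎

For the upper bounds, agent $i$ forms a surrogate $\bar y^i$ of $y$ and runs a copy of the controller, starting from $z_i(0)=0$:

$$\hat x_i(k)=(I-LC)z_i(k)+L\bar y^i(k),\quad u_i(k)=F_i\hat x_i(k),\quad z_i(k+1)=(A+BF)\hat x_i(k).\tag{6}$$

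Following [1], introduce the inter-agent errors $\epsilon_i:=\hat x_i-\hat x_1$, and let $e:=\hat x-\hat x_1$. Then $\xi_i=F_i(\epsilon_i-e)$ and

$$\epsilon_i(k+1)=A_c\epsilon_i(k)+L(\bar y^i-\bar y^1)(k+1),\tag{7}$$

$$e(k+1)=(I-LC)\Big(Ae(k)+\sum_iB_iF_i\epsilon_i(k)\Big)+L(y-\bar y^1)(k+1).\tag{8}$$

The matrix $(I-LC)A$ is Schur stable. On any interval that starts at $k_0$ and on which (6) is applied, we therefore have

$$\sum_k|\xi(k)|^2\lesssim|e(k_0)|^2+\sum_k\Big(\sum_i|\epsilon_i(k)|^2+|y(k)-\bar y^1(k)|^2\Big).\tag{9}$$

**Remark.** If $\rho<1$, (7) and (9) with $\bar y^i=y^i$ give $D\lesssim\sigma^2$. On the lossy bus, replacing missing blocks by zero gives

$$\sum_{k<T}\mathbb E|\xi|^2\lesssim p\sum_{k<T}\mathbb E|y|^2\lesssim p\Big(T+\sum_{k<T}\mathbb E|\xi|^2\Big),$$

so $D\lesssim p$ for small $p$.

## V. Synthesis and Stability Analysis

### A. Restoring Agreement Through the Plant

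Time is divided into frames of $2n$ steps. The surrogates are required to have two properties, with parameters $\delta\ge0$ and $q>0$. On the lossy bus, set $\eta_j=0$.

- **(S1)** $|\bar y^i(k)|\lesssim\delta+\max_s\big(|y(s)|+\sum_j|\eta_j(s)|\big)$, where $s\le k$ ranges over the current frame.
- **(S2)** Given everything before a frame, with probability at least $1-q$ all surrogates coincide and satisfy $|\bar y^i-y|\le\delta$ throughout that frame.

Let $\omega$ be the maximum of $|\nu|+\sum_j|\eta_j|$ over a frame. Set

$$\theta:=\delta+c_0\sqrt{\log(1/q)},$$

where the constant $c_0$ is so large that $\mathbb E[(1+\omega^2)\mathbf 1_{\omega>\theta}]\le q$ for all small $q$. Fix vectors $\bar u_i$ with $B_i\bar u_i\ne0$. Two more constants $c_1,\kappa\ge1$ are chosen in the proof below.

Agent $i$ regards a frame as *quiet* if $|\bar y^i|\le c_1\theta$ throughout it. At the start of each frame, it selects one of two modes.

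*1) Regular mode,* if the previous frame was quiet or the current frame is the first. The agent runs (6). If $|z_i|>c_1\theta$ at the start, it first sets $z_i=0$, and it adds the *pulse* $\kappa^i\theta\bar u_i$ to its input in the $n$th step of the frame.

*2) Recovery mode,* otherwise. The agent applies zero input for $n$ steps and computes the least-squares solution $\tilde z$ of $CA^t\tilde z=\bar y^i(t)$, $0\le t<n$, with time counted from the start of the frame. In the remaining $n$ steps, it applies its components of the minimum-norm input sequence that steers $A^n\tilde z$ to zero in the noise-free model. It then sets $z_i=0$.

An agent whose copy has diverged thus produces a large output, which all agents see and which makes them restart together.

**Theorem V.1.** *Let (A1), (S1), and (S2) hold, and let $q$ be sufficiently small. Then the protocol yields $\sup_k\mathbb E|x(k)|^2<\infty$ and*

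$$J-J^*\lesssim\delta^2+q\log(1/q).$$

*Proof.* Call a frame *clean* if the event in (S2) occurs and $\omega\le\theta$, and *faulty* otherwise. Given the past, a frame is faulty with probability at most $2q$. After a clean frame, all agents select the same mode.

*Step 1: Recovery.* In a clean frame in which all agents recover, they compute the same $\tilde z$, and observability gives $|\tilde z-z(0)|\lesssim\theta$. The frame therefore ends with $|z|\lesssim\theta$ and all $z_i=0$, whatever the initial state.

Suppose the subsequent frames are clean. If the next one is again a recovery frame, its surrogates are $\lesssim\theta$ and it ends in the same condition. From this condition, (6) gives $\epsilon_i=0$, and (8) and (3) keep $|\bar y^i|$ and $|z_i|$ below a constant multiple of $\theta$. These constants do not depend on $c_1$ or $\kappa$. Choose $c_1$ larger than all of them. Then, after at most one further recovery frame, the agents run identical copies without pulses until the next fault.

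*Step 2: Pulses are noticed.* Consider a clean and quiet frame in which all agents are regular. The copies start with $|z_i|\le c_1\theta$, so the inputs apart from the pulses are $\lesssim\theta$. By observability, the first $n$ outputs give $|z(0)|\lesssim\theta$, and hence $|z(n-1)|\lesssim\theta$. The last $n$ outputs give $|z(n)|\lesssim\theta$. The set $\mathcal S$ of pulsing agents therefore satisfies

$$\Big|\sum_{i\in\mathcal S}\kappa^iB_i\bar u_i\Big|\lesssim1,$$

with a constant independent of $\kappa$. For large $\kappa$ the term with the largest index dominates, which forces $\mathcal S=\emptyset$. Fix such a $\kappa$.

*Step 3: Stability.* Let $z^f$ be the value of $z$ at the start of frame $f$. By (S1), whatever the modes,

$$|z^{f+1}|+\max_{\text{frame }f}\,(|z|+|\xi|)\lesssim|z^f|+\theta+\omega.\tag{10}$$

After three consecutive clean frames, $|z|\lesssim\theta$. Indeed, if the second or third is a recovery frame, this follows from Step 1 and (10). Otherwise the second is regular and quiet, and it follows from Step 2 and (10). Hence

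$$\mathbb E\big[|z^{f+3}|^2\mid\text{past of frame }f\big]\lesssim\theta^2+q|z^f|^2.$$

For small $q$, this gives $\sup_f\mathbb E|z^f|^2\lesssim\theta^2$. Since $x-z$ has a fixed covariance, the first claim follows.

*Step 4: Cost of a clean run.* Number a maximal run of clean frames $1,\dots,m$, and let $z^1$ be its initial state. We claim that over the run

$$\sum|\xi|^2\lesssim|z^1|^2+\theta^2+m\delta^2.\tag{11}$$

Let $f\ge2$ be the first recovery frame after frame 1, or $f=m+1$ if there is none. By Step 3, any single frame of the run contributes $\lesssim|z^1|^2+\theta^2$. This accounts for those of the frames $1,f-1,f,f+1$ that lie in the run.

Frames $2,\dots,f-2$ are regular and quiet, so they contain no pulses. On them, $\epsilon_i(k+1)=A_c\epsilon_i(k)$ and $|\epsilon_i|\lesssim\theta$. By (A1), the stable component of $\epsilon_i$ decays geometrically from the beginning of this interval, and the unstable component decays geometrically backward from its end. Thus $\sum|\epsilon_i|^2\lesssim\theta^2$.

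On frames $f+2,\dots,m$, Step 1 gives $\epsilon_i=0$. Both intervals start with $|e|\lesssim\theta$, so (9) proves (11).

*Step 5: Averaging.* Charge each faulty frame $f$ with its own cost and with the first two terms of (11) for the run that follows it. By (10), the charge is $\lesssim|z^f|^2+\theta^2+\omega^2$. By Step 3 and the choice of $\theta$, the expected charge per frame is $\lesssim q\theta^2$. Hence $D\lesssim\delta^2+q\theta^2$, and Lemma IV.1 completes the proof. ∎

### B. Application to the Two Bus Models

For the noisy bus, write $\ell:=\log(1/\sigma)$.

**Corollary V.2.** *Let (A1) hold and let $\sigma$ be sufficiently small. Then $J-J^*\lesssim\sigma^{2/3}\ell$ is attained without resets. For $\sigma^{2/3}\le r\le1$, $J-J^*\lesssim\sigma^2r^{-2}\ell$ is attained with reset rate at most $r$.*

*Proof.* Let $\bar y^i$ be $y^i$ rounded coordinatewise to a grid of mesh $d\le1$. By (5), given the past, a coordinate of $y$ or of $y^1$ lies within distance $s$ of a rounding boundary with probability $\lesssim s/d$.

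Condition on the $\eta_i$ and take $s=\sigma\max_i|\eta_i|$. This shows that (S2) holds with $\delta\asymp d$ and $q\asymp\sigma/d$. The choice $d=\sigma^{1/3}$ gives the first claim.

For the second, take $s\asymp\sigma\sqrt\ell$ such that, with probability at least $1-\sigma^2$, all $\sigma|\eta_i|$ stay below $s/2$ during a frame. Agent 1 requests a reset when a coordinate of $y^1$ is within $s$ of a boundary, and all agents then use the rounded $y^1$. A suitable $d\asymp s/r$ keeps the rate below $r$. Now (S2) holds with $\delta\asymp d$ and $q=\sigma^2$. Property (S1) is immediate in both cases. ∎

On the lossy bus, the measurements themselves can be event-triggered by a send-on-delta rule [17]. Every agent holds a value for each output block and sets it to zero at the start of each frame. Agent $j$ transmits $y_j(k)$ when it differs from its own held value by at least $\Delta$. The sender and the successful receivers then overwrite their held values. These values form the surrogates.

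**Corollary V.3.** *Let (A1) hold and let $p$ be sufficiently small. For every $\Delta\ge0$, this reset-free protocol yields $\sup_k\mathbb E|x(k)|^2<\infty$ and $J-J^*\lesssim\Delta^2+p\log(1/p)$.*

*Proof.* Apply Thm. V.1 with $\delta=\sqrt N\Delta$ and $q=2nN^2p$. ∎

## VI. Performance Analysis

Throughout this section, (A1) and (A2) hold. Fix a row vector $\psi\neq0$ with $\psi A_c=\lambda_*\psi$ and $|\lambda_*|=\rho$. If $\psi L$ were zero, $\lambda_*$ would be an eigenvalue of the stable matrix $A+BF$. Hence there is a coordinate vector $g$ with $\psi Lg\ne0$.

We use the Hellinger distance, defined by $\mathrm h^2(\mathsf P,\mathsf Q)=\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q})^2$, and the relative entropy $\mathrm{KL}=\mathrm{KL}(\mathsf P\|\mathsf Q)$. For every event $E$,

$$\mathrm h^2\le\mathrm{KL},\qquad|\mathsf P(E)-\mathsf Q(E)|\le\sqrt{\mathrm{KL}},\qquad\mathsf P(E)\log\frac1{\mathsf Q(E)}\le\mathrm{KL}+\log2.\tag{12}$$

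The first two inequalities can be found in [18, Ch. 2]. The third follows from data processing applied to the indicator of $E$.

### A. Information Carried by the Plant

The first lemma bounds what the outputs can reveal to a group of agents in terms of the input deviation.

Fix a record up to time $k$ and a horizon $m$. On the lossy bus, also fix the loss pattern up to $k+m$. A *continuation* consists of the outputs and received data at times $k+1,\dots,k+m$. Let $\mathsf P$ be its law, and let $\mathcal Z$ be the set of continuations with no reset in $[k,k+m]$.

Let $\mathcal I$ be a set of agents and $H$ a matrix such that $A_c+HF_{\mathcal I}$ is Schur stable. Let $\tilde u_{\mathcal I}$ be the inputs that these agents would compute from their data if no reset occurred from time $k$ on. For a given $o(0)$, define

$$o(t+1)=A_co(t)+Ly(k+t+1)+H\big(F_{\mathcal I}o(t)-\tilde u_{\mathcal I}(k+t)\big).$$

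The *reference law* $\mathsf Q$ is obtained by replacing the mean of $y(k+t+1)$ in (5) with $C(A+BF)o(t)$. It depends on the record only through $o(0)$ and through what the agents in $\mathcal I$ know before the reset decision at time $k$.

**Lemma VI.1.** *(i) If there is no reset in $[k,k+t-1]$, then*

$$\sum_{s\le t}|\hat x(k+s)-o(s)|^2\lesssim|\hat x(k)-o(0)|^2+\sum_{s<t}|\xi(k+s)|^2.$$

*(ii) There is a probability law $\tilde{\mathsf P}$ that coincides with $\mathsf P$ on $\mathcal Z$ and satisfies*

$$\mathrm{KL}(\tilde{\mathsf P}\|\mathsf Q)\lesssim|\hat x(k)-o(0)|^2+\mathbb E_{\mathsf P}\sum_{s=0}^m|\xi(k+s)|^2.$$

*Proof.* Before the first reset, $\tilde u_{\mathcal I}=F_{\mathcal I}\hat x+\xi_{\mathcal I}$. By (4), the difference $\hat x-o$ then evolves with the stable matrix $A_c+HF_{\mathcal I}$ and the input $G\xi+H\xi_{\mathcal I}$. This gives (i).

Let $\tilde{\mathsf P}$ use the transition kernels of $\mathsf P$ until the first reset, and those of $\mathsf Q$ afterwards. Where the kernels of $\tilde{\mathsf P}$ and $\mathsf Q$ differ, their Gaussian means differ by $C(A+BF)(\hat x-o)+CB\xi$. The chain rule for relative entropy and (i) give (ii). ∎

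### B. The Noisy Bus

**Lemma VI.2.** *For $0<\sigma\le1$, every strategy satisfies $D\gtrsim\sigma^2$, whatever its reset rate.*

*Proof.* See App. B. ∎

The next lemma is the central estimate. Either the agents let their disagreement grow at the rate $\rho$, or they pay for interrupting this growth.

**Lemma VI.3.** *Let $0<\sigma\le1$ and $k,m\ge0$, and put $\bar m:=m+1$. For any strategy, define*

$$X:=\sigma^2+\mathbb E\sum_{t=0}^m|\xi(k+t)|^2,\qquad R:=\Pr(\text{reset in }[k,k+m]).$$

*Then*

$$X\gtrsim\sigma^2\rho^{2m}\bar m^{-2n}\qquad\text{or}\qquad\sqrt X\,(X+R)\gtrsim\sigma\bar m^{-2n-2}.\tag{13}$$

*Proof.* Assume $X<\infty$. We choose a large constant $K\ge2$ and then a small constant $\varepsilon>0$. Implied constants are independent of both, except that $\lesssim_K$ allows dependence on $K$.

Set $M:=\lceil K\sqrt X/\sigma\rceil$, so that $K\sqrt X\le M\sigma\le2K\sqrt X$. It suffices to derive a contradiction from

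$$M\le\rho^m\bar m^{-n}\qquad\text{and}\qquad M(X+R)\le\varepsilon\bar m^{-2n-2}.\tag{14}$$

For small $\varepsilon$, these imply $M\sigma\le1$. Let $t_*$ be the largest integer with $\rho^{2t_*}\le M$. Then $t_*\le m/2$.

*Step 1: A chain of records.* Draw a record up to time $k$, conditioned on $|\nu(k)|\le1$ and all $|\eta_i(k)|\le1$. Call it record 0. Obtain record $a+1$ from record $a$ by adding $\sigma g$ to one of the vectors $y(k),y^1(k),\dots,y^N(k)$, taken in cyclic order. Stop at $a=M':=(N+1)M$.

Relative to record 0, record $a$ has $\nu(k)$ and each $\eta_i(k)$ shifted by a fixed vector of norm at most one. A nondegenerate Gaussian density is bounded above and below on bounded sets. Hence the law of each record $a$ is at most a constant times the true law of the record.

All these records are extended by the *same* continuation. Write $\hat x^a(t)$ and $\xi^a(t)$ for the resulting values at time $k+t$. By (4), every difference $\zeta=\hat x^a-\hat x^{a'}$ obeys

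$$\zeta(t+1)=A_c\zeta(t)+G(\xi^a-\xi^{a'})(t).\tag{15}$$

Initially, $|\zeta(0)|\lesssim M\sigma$ for all pairs and $|\zeta(0)|\lesssim\sigma$ for neighbors. The two ends satisfy $\hat x^{M'}(0)-\hat x^0(0)=M\sigma Lg$.

Two neighboring records look the same to all agents except possibly one, say $i$, until a reset occurs. Apply Lemma VI.1(i) to both records, with the same $o(0)=\hat x^a(0)$ and with $\mathcal I$ the agents other than $i$. This is possible by (A2), and the observer $o$ is the same for both. If neither record has a reset in $[k,k+t-1]$, we obtain

$$|\hat x^{a+1}(t)-\hat x^a(t)|^2\lesssim\sigma^2+\sum_{s<t}\big(|\xi^a(s)|^2+|\xi^{a+1}(s)|^2\big).\tag{16}$$

*Step 2: A typical realization.* Let $\mathsf P_a$ be the law of the continuation given record $a$, and let $\Lambda_a(t)$ be its density with respect to $\mathsf P_0$ on the first $t$ steps. Let $\mathsf P_a^t$ and $\mathbb E_a^t$ denote conditioning on these steps, defined for every realization by the kernels (5). Set

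$$X_a(t):=\sigma^2+\mathbb E_a^t\sum_{s=0}^m|\xi^a(s)|^2,\qquad R_a(t):=\mathsf P_a^t\big(\text{record }a\text{ has a reset in }[k,k+m]\big).$$

Draw the continuation from $\mathsf P_0$. Then $\Lambda_aX_a$ and $\Lambda_aR_a$ are nonnegative martingales. By Step 1, their means are $\lesssim X$ and $\lesssim R$. By the maximal inequality and Markov's inequality, there is a realization on which, for all $t\le m$,

$$\sum_a\Lambda_aX_a\lesssim MX,\qquad\Lambda_0X_0+\Lambda_{M'}X_{M'}\lesssim X,\qquad\sum_a\Lambda_a(X_a+R_a)\lesssim M(X+R),$$

and on which the innovations of record 0 satisfy $\sum_{s=1}^m|\nu(k+s)|\lesssim\bar m$. Fix this realization.

Call $t$ *admissible* if $\Lambda_a(t)\ge1/2$ for all $a$. At such a time, for small $\varepsilon$,

$$\sum_aX_a\lesssim MX,\qquad X_0+X_{M'}\lesssim X,\qquad\sum_a(X_a+R_a)<1.\tag{17}$$

In particular, no record has a reset in $[k,k+t]$, since this would give $R_a=1$. Note also that $\sum_{s\le t}|\xi^a(s)|^2\le X_a(t)$.

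*Step 3: A bound from the future.* Let $t$ be admissible. Let $\lambda$ be an unstable eigenvalue of $A_c$, with spectral projector $\Pi$. We claim that, for all $a,a'$,

$$|\Pi(\hat x^a-\hat x^{a'})(t)|\lesssim\sqrt{MX}\,\Big(1+\bar m^n|\lambda|^{t-m}\sqrt{|a-a'|}\Big).\tag{18}$$

Consider the neighbors $a$ and $a+1$, and put

$$V_a:=X_a+X_{a+1},\qquad W_a:=V_a+R_a+R_{a+1}.$$

Apply Lemma VI.1(ii) to both records at time $k+t$, with $\mathcal I$ as in Step 1 and $o(0)=\hat x^a(t)$. The two reference laws are equal. Moreover, $\mathrm h^2(\mathsf P,\tilde{\mathsf P})\le2\mathsf P(\mathcal Z^c)$ in that lemma. The triangle inequality, (12), and (16) therefore give

$$\mathrm h^2(\mathsf P_a^t,\mathsf P_{a+1}^t)\lesssim W_a.$$

Let $\pi$ be the measure $\min(\mathsf P_a^t,\mathsf P_{a+1}^t)$, restricted to the continuations on which neither record has a reset in $[k,k+m]$. For $b\in\{a,a+1\}$ and any function $f$,

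$$\int|f|\,d(\mathsf P_b^t-\pi)\lesssim\sqrt{W_a}\,\big(\mathbb E_b^t|f|^2\big)^{1/2}.\tag{19}$$

To see this, apply Cauchy–Schwarz to the two parts of $\mathsf P_b^t-\pi$. For the part above the minimum, use $(\alpha-\beta)_+\le2\sqrt\alpha\,|\sqrt\alpha-\sqrt\beta|$ for the densities. The part removed by the restriction is dominated by $\mathsf P_b^t$ and has mass at most $R_a+R_{a+1}$.

Let $U_j:=(A_c|_{\operatorname{ran}\Pi})^{-j}\Pi$, so that $|U_j|\lesssim(j+1)^n|\lambda|^{-j}$. Define

$$Y^a:=\sum_{s=t}^{m-1}U_{s-t+1}G\xi^a(s),\qquad\phi^a:=\Pi\hat x^a(t)+\mathbb E_a^tY^a.$$

Then $\mathbb E_a^t|Y^a|^2\lesssim X_a$. For $\zeta=\hat x^{a+1}-\hat x^a$, equation (15) gives the pathwise identity

$$\Pi\zeta(t)+Y^{a+1}-Y^a=U_{m-t}\zeta(m).$$

Integrate it against $\pi$. By (16), both $|\zeta(t)|$ and $\int|\zeta(m)|\,d\pi$ are $\lesssim\sqrt{V_a}$. Applying (19) to each of the three terms on the left yields

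$$|\phi^{a+1}-\phi^a|\lesssim\sqrt{V_a}\,\big(|U_{m-t}|+\sqrt{W_a}\big).$$

Now sum along the chain and use Cauchy–Schwarz. By (17), $\sum V_a\lesssim MX$, $\sum W_a\le2$, and $|\mathbb E_a^tY^a|\lesssim\sqrt{MX}$. This proves (18).

*Step 4: All times up to $t_*$ are admissible.* Let $t\le t_*$ be admissible, and let $\lambda,\Pi$ be as above. Put $j:=\lfloor|\lambda|^{2t}\rfloor\le M$. Every index $a$ lies in a block of $j$ consecutive indices. By (17), this block contains an $a'$ with $X_{a'}\lesssim MX/j$. Solving (15) forward gives

$$|\Pi(\hat x^{a'}-\hat x^0)(t)|\lesssim\bar m^n|\lambda|^t\big(M\sigma+\sqrt{X_{a'}}+\sqrt{X_0}\big)\lesssim_K\bar m^n\sqrt{MX}.$$

Since $2t\le m$, inequality (18) gives the same bound for $|\Pi(\hat x^a-\hat x^{a'})(t)|$. By (15), the stable component of $(\hat x^a-\hat x^0)(t)$ is $\lesssim_K\sqrt{MX}$. By (A1), there are no other components. Using (14), we obtain for all $a$

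$$|(\hat x^a-\hat x^0)(t)|+|(\xi^a-\xi^0)(t)|\lesssim_K\bar m^n\sqrt{MX}\le\sqrt\varepsilon/\bar m.$$

Time 0 is admissible. Suppose that $0,\dots,t$ are admissible and $t<t_*$. By (5), the output means under $\mathsf P_a$ and $\mathsf P_0$ then differ by $\lesssim_K\sqrt\varepsilon/\bar m$ in each of the first $t+1$ steps. The Gaussian likelihood ratio thus satisfies

$$|\log\Lambda_a(t+1)|\lesssim_K\frac{\sqrt\varepsilon}{\bar m}\sum_{s=1}^m|\nu(k+s)|+\frac{\varepsilon}{\bar m}\lesssim\sqrt\varepsilon.$$

For small $\varepsilon$, time $t+1$ is admissible. By induction, so is $t_*$.

*Step 5: Contradiction.* Let $\zeta=\hat x^{M'}-\hat x^0$. By (15) and (17), there is a constant $c$ independent of $K$ such that

$$|\psi\zeta(t_*)|\ge\rho^{t_*}\big(K|\psi Lg|-c\big)\sqrt X.$$

On the other hand, apply (18) with $\lambda=\lambda_*$, noting that $\psi\Pi=\psi$. With $\rho^{t_*}\le\sqrt M$ and (14), this gives $|\psi\zeta(t_*)|\lesssim\sqrt{MX}$. Since $\rho^{t_*}>\sqrt M/\rho$, the two bounds imply $K\lesssim1$. This is false for large $K$. ∎

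**Theorem VI.4.** *Let (A1) and (A2) hold. For all sufficiently small $\sigma>0$ and all $r\in[0,1]$, both ratios*

$$\frac{\mathcal E_{\rm ev}(\sigma,r)}{\min\{\sigma^{2/3},\ \sigma^2r^{-2}\}}\qquad\text{and}\qquad\frac{\mathcal E_{\rm tt}(\sigma,r)}{\min\{\sigma^{2/3},\ \sigma^2\rho^{2/r}\}}$$

*lie between $\ell^{-(4n+9)}$ and $\ell^{2n+1}$, where $\ell=\log(1/\sigma)$. For $r=0$, both denominators are read as $\sigma^{2/3}$.*

*Proof.* Constant factors are absorbed into one power of $\ell$.

*Upper bounds.* Cor. V.2 covers all cases except the time-triggered one with $\sigma^2\rho^{2/r}\le\sigma^{2/3}$. In that case $h:=\lceil1/r\rceil\lesssim\ell$. Run (6) with $\bar y^i=y^i$, and let all agents adopt $\hat x_1$ every $h$ steps. By (7), $\mathbb E|\epsilon_i|^2\lesssim h^{2n}\rho^{2h}\sigma^2$. Equations (8) and (9) remain valid, so $D\lesssim\ell^{2n}\sigma^2\rho^{2/r}$.

*Lower bound for event triggering.* Assume $D<\infty$, and take $m=m_\sigma:=\lceil\ell/\log\rho\rceil$. By Lemma VI.2, the long-run averages of $X$ and $X+R$ over $k$ are $\lesssim\ell D$ and $\lesssim\ell(D+r)$. By Markov's inequality, some $k$ satisfies both bounds, with larger constants. Then (13) gives

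$$D\gtrsim\ell^{-2n-1}\qquad\text{or}\qquad\sqrt D\,(D+r)\gtrsim\sigma\ell^{-2n-4}.$$

In either case, $D\gtrsim\ell^{-4n-8}\min\{\sigma^{2/3},\sigma^2r^{-2}\}$.

*Lower bound for time triggering.* For $r>1/2$, Lemma VI.2 suffices. Otherwise take $m=\min\{m_\sigma,\lfloor1/r\rfloor-2\}$. The times $k$ for which $[k,k+m]$ contains no reset have lower density at least $1-\bar mr\ge1/(m+2)$. One of them therefore has $R=0$ and $X\lesssim\ell^2D$. Since $\sigma^2\rho^{2m}\gtrsim\min\{1,\sigma^2\rho^{2/r}\}$, (13) gives

$$D\gtrsim\ell^{-4n-8}\min\{\sigma^{2/3},\sigma^2\rho^{2/r}\}.$$

Lemma IV.1 completes the proof. ∎

**Remark.** Suppose an excess cost $\sigma^\alpha$ is required, with $2/3<\alpha<2$. By Thm. VI.4, the longest possible mean interval $1/r$ between resets is $\sigma^{-(1-\alpha/2)+o(1)}$ with event triggering. With time triggering it is only $(1-\alpha/2+o(1))\log(1/\sigma)/\log\rho$. For $\alpha<2/3$, no resets are needed.

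### C. The Lossy Bus

After a loss, either the other agents must learn that it happened, or the affected agent must learn the missing value accurately. Both require of the order of $\log(1/p)$ bits to pass through the plant. The next proof makes this precise.

**Theorem VI.5.** *Let (A1)–(A3) hold and let $p>0$ be sufficiently small. Then*

$$\mathcal E_{\rm loss}(p,r)\asymp p\log(1/p)\qquad\text{for }0\le r\le p/2,$$

*and $\mathcal E_{\rm loss}(p,r)=0$ for $r\ge N^2p$.*

*Proof.* The upper bound is Cor. V.3 with $\Delta=0$. If $r\ge N^2p$, every loss can be answered by a reset, which attains $J^*$.

For the lower bound, let $r\le p/2$. We may assume $D\le\sqrt p$. Let $j$ be the agent that measures the coordinate $g$. By (A3), there is an $i\ne j$ such that $(A_c,F_i)$ is detectable. Put $m:=\lceil\log(1/p)/\log\rho\rceil$, and call a time $k$ *good* if

$$\sum_{t=0}^m\big(\mathbb E|\xi(k+t)|^2+\Pr(\text{reset at }k+t)\big)\le p^{2/5},\qquad\mathbb E|\hat x(k+m)|^2\le1/p.$$

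By (3), the long-run average of $\mathbb E|\hat x|^2$ is $\lesssim1$. Markov's inequality shows that the good times have lower density $1-o(1)$ as $p\to0$.

Fix a good $k$. Let $\mathcal A_0$ be the event that no packet is lost in $[k,k+m]$. Let $\mathcal A_1$ be the event that the only loss in this window is that of $y_j(k)$ at agent $i$. Their probabilities are $1-o(1)$ and $p(1-o(1))$.

For $b=0,1$, let $\mathsf P_b$ be the joint law, given $\mathcal A_b$, of the record up to $k-1$ and the outputs $y(k),\dots,y(k+m)$. Let $X_b$ be the conditional mean of $\sum_{t=0}^m|\xi(k+t)|^2$, and let $\mathcal Z_b$ be the event of no reset in the window under this loss pattern.

Two reference laws from Sec. VI-A are used. Under both, the record up to $k-1$ and $y(k)$ have their true joint law.

- $\mathsf Q$ uses the agents other than $i$ and $o(0)=\hat x(k)$. It is the same for both loss patterns.
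- $\mathsf Q'$ uses agent $i$ alone, the loss pattern $\mathcal A_1$, and $o(0)=z(k)$.

Lemma VI.1(ii) provides laws $\tilde{\mathsf P}_b$ that agree with $\mathsf P_b$ on $\mathcal Z_b$, and a law $\tilde{\mathsf P}'_1$ that agrees with $\mathsf P_1$ on $\mathcal Z_1$, such that

$$\mathrm{KL}(\tilde{\mathsf P}_b\|\mathsf Q)\lesssim X_b,\qquad\mathrm{KL}(\tilde{\mathsf P}'_1\|\mathsf Q')\lesssim1+X_1.\tag{20}$$

We now construct an event that separates $\mathsf Q$ from $\mathsf Q'$. By (4),

$$\Psi:=\psi\hat x(k)+\sum_{t=1}^m\lambda_*^{-t}\psi Ly(k+t)=\lambda_*^{-m}\psi\hat x(k+m)-\sum_{t=0}^{m-1}\lambda_*^{-t-1}\psi G\xi(k+t).$$

The first expression depends only on the record up to $k-1$ and on the outputs. Let $\mathcal G:=\{|\Psi|\le p^{1/10}\}$.

Since $k$ is good, the second expression gives $\mathbb E_{\mathsf P_0}|\Psi|^2\lesssim p^{2/5}$. Chebyshev's inequality, (12), and (20) then give

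$$\mathsf Q(\mathcal G^c)\lesssim\mathsf P_0(\mathcal G^c)+\mathsf P_0(\mathcal Z_0^c)+\sqrt{X_0}\lesssim p^{1/5}.$$

Under $\mathsf Q'$, the later outputs are generated without using $y_j(k)$. Given all other variables, the coordinate $g^{\mathsf T}y(k)$ is therefore Gaussian with a fixed positive variance. It enters $\Psi$ with the nonzero coefficient $\psi Lg$. Hence

$$\mathsf Q'(\mathcal G)\lesssim p^{1/10}.$$

Apply the third inequality in (12) to $(\tilde{\mathsf P}_1,\mathsf Q,\mathcal G^c)$ and to $(\tilde{\mathsf P}'_1,\mathsf Q',\mathcal G)$, and add the results. Since $\tilde{\mathsf P}_1(\mathcal G^c)+\tilde{\mathsf P}'_1(\mathcal G)\ge\mathsf P_1(\mathcal Z_1)$, we obtain

$$\big(1-\mathsf P_1(\mathcal Z_1^c)\big)\log(1/p)\lesssim1+X_1.\tag{21}$$

If $\mathcal A_1$ occurs for two different times $k$, their windows are disjoint. The long-run averages over $k$ of $\Pr(\mathcal A_1)X_1$ and $\Pr(\mathcal A_1)\mathsf P_1(\mathcal Z_1^c)$ are thus at most $D$ and $r$. Multiplying (21) by $\Pr(\mathcal A_1)$ and averaging over the good times gives

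$$\big(p-o(p)-r\big)\log(1/p)\lesssim p+D.$$

For $r\le p/2$ and small $p$, this yields $D\gtrsim p\log(1/p)$. ∎

**Remark.** Two restrictions matter for the lower bounds. First, the unstable modes must be shared: if the problem splits into decoupled loops with one agent each, no agreement is needed. Second, the bus must carry raw measurements. If each agent could broadcast its innovation instead, and all copies were updated with the received innovations, their disagreement would evolve with the stable matrix $A+BF$.

## VII. Example

Let two agents with identical actuators control

$$A=\begin{pmatrix}0&1\\0&3\end{pmatrix},\qquad B_1=B_2=\begin{pmatrix}0\\1\end{pmatrix},\qquad C=\begin{pmatrix}-2&1\end{pmatrix},$$

where agent 1 owns the sensor. The transfer function from either input is $(s-2)/(s(s-3))$, so the plant is controllable and observable.

The following is the parity interlacing argument of [6]. Take any gains for which $A+BF$ and $(I-LC)A$ are Schur stable. The closed-loop characteristic polynomial is then positive at $s=2$. Since the plant has a zero there, its value equals

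$$\det(2I-A)\det(2I-A_c)=-2\det(2I-A_c).$$

Hence $A_c$ has a real eigenvalue greater than 2. The inter-agent conditions of [1, Thm. V.1] require $A_c$ to be stable, so the synthesis in [1] is infeasible for every stabilizing $F$.

Now take the LQG gains for $Q_u=I$, any $Q_x>0$, and any positive definite noise covariances. The optimal $F$ vanishes on $\ker A$, so the second eigenvalue of $A_c$ is zero and (A1) holds. By symmetry, $F_1=F_2$. The pair $(A_c,F)$ is detectable because $A_c-GF=(I-LC)A$. Thus (A2) and (A3) hold as well.

This plant can therefore be controlled without resets when $\sigma$ or $p$ is small. The best reset-free excess costs are $\sigma^{2/3+o(1)}$ and $\Theta(p\log(1/p))$.

## VIII. Conclusion

An unstable optimal controller does not make resets necessary. Under (A1), the centralized cost is recovered without them as the bus imperfections vanish. When the unstable modes are shared as in (A2) and (A3), and the bus carries raw measurements, this recovery is slower than for a stable controller. Thms. VI.4 and VI.5 give its rate over all strategies, together with the improvement that resets can buy.

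The results are asymptotic, and the constants of the protocol were not optimized. The exact logarithmic factors for the noisy bus remain open. So do the cases of controller poles on the unit circle and of a mixture of shared and private unstable modes.

## Appendix A: Proof of Lemma IV.1

If some input has an infinite second moment, consider the first such time. There $\hat x$ is square integrable, so both $J$ and $D$ are infinite.

Otherwise, let $P$ be the stabilizing solution of the control Riccati equation, and put $\Gamma:=Q_u+B^{\mathsf T}PB>0$. The error $x(k)-\hat x(k)$ has zero mean and a fixed covariance, and it is independent of the record up to $k$. Completing the square gives

$$\sum_{k<T}\mathbb E[x^{\mathsf T}Q_xx+u^{\mathsf T}Q_uu]+\mathbb E[x(T)^{\mathsf T}Px(T)]=\mathbb E[x(0)^{\mathsf T}Px(0)]+TJ^*+\sum_{k<T}\mathbb E[\xi^{\mathsf T}\Gamma\xi].$$

Dropping the terminal term yields $J-J^*\lesssim D$.

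Conversely, let $J<\infty$. Since $Q_x>0$, every interval $[T,2T]$ contains a time $T'$ at which $\mathbb E|x(T')|^2$ is bounded independently of $T$. The identity at $T'$ gives

$$0\le\sum_{k<T}\mathbb E[\xi^{\mathsf T}\Gamma\xi]\le T'\big(J-J^*+o(1)\big).$$

Hence $J\ge J^*$ and $D\lesssim J-J^*$. ∎

## Appendix B: Proof of Lemma VI.2

Suppose that $FA^tL=0$ for all $t\ge0$. The span of the columns of the matrices $A^tL$ is invariant under $(I-LC)A$, and $A_c$ would agree with this stable matrix on it. Then $A_c^tL\to0$, which contradicts $\psi A_c^tLg=\lambda_*^t\psi Lg$. Thus $FA^tLg'\neq0$ for some fixed $t$ and $g'$.

For any $k$, shift $\nu(k)$ by $\sigma g'$, each $\eta_i(k)$ by $-g'$, and each $\eta_i(k+s)$ by $-CA^sLg'$ for $1\le s\le t$. By induction in (2), all readings, resets, and inputs up to time $k+t$ are unchanged, while $\hat x(k+t)$ moves by $\sigma A^tLg'$. The original and shifted deviations therefore satisfy

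$$|\xi(k+t)|^2+|\xi'(k+t)|^2\gtrsim\sigma^2.$$

Integrate this over the event that the Gaussian vectors being shifted have norm at most one before the shift. This event has a fixed positive probability, and on it the shifted law is at most a constant times the original law. Hence $\mathbb E|\xi(k+t)|^2\gtrsim\sigma^2$ for every $k$. ∎
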